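# The Price of Touching in Redundant Klee-Minty Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant inequalities can force the central path to visit a neighborhood of every vertex of the Klee-Minty $n$-cube. We determine how their number depends on their form and on their distance from the cube. Take the squashing factor and neighborhoods of Nematollahi and Terlaky. With shifted facet inequalities alone, the least number is $\Theta(n^34^n)$, and the least possible maximum distance is $(3+o(1))2^{n-1}$. Repeating the facets themselves reaches at most $n+1$ vertices. If variable bounds are also allowed, the least number is $\Theta(n4^n)$. If all redundant inequalities must touch the cube, it is $n^n2^{n^2/2+O(n)}$ for variable bounds, and $n^{(1+o(1))n/r}$ for arbitrary inequalities in $r$ consecutive variables, with $r\ge2$ fixed. In contrast, $O(n4^n)$ touching inequalities suffice when each may involve two variables that are not consecutive.

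**Key words:** Linear programming, Klee-Minty cube, central path, redundant constraints, lower bounds.

## 1 Introduction

Klee and Minty [7] gave a deformed $n$-cube on which the simplex method passes through all $2^n$ vertices. The interior point methods that followed Karmarkar's algorithm [6] avoid the edges of the feasible region, and most of them trace the *central path*. That path depends on the inequalities describing the region, including the redundant ones.

Deza, Nematollahi, Peyghami and Terlaky [3] used this dependence to lead the central path past every vertex of the Klee-Minty cube. They added many copies of facet inequalities, shifted to exponentially large distances. The number $N$ of inequalities was brought down to $O(n^34^n)$ in [4]. Nematollahi and Terlaky [9] replaced the shifted facets by variable bounds. This gave $N=O(n4^n)$ and allowed one family of bounds to touch the cube. In [10] they set all distances to zero, with $N$ exponential in $n^2$. Later work obtained exponential iteration bounds from linearly many inequalities on other polytopes, with very large coefficients [1, 2]. These results do not say which features of the Klee-Minty constructions are necessary, and we know of no earlier lower bounds that match those constructions.

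In this paper we prove such bounds. The table gives the least $N$ for which the central path visits all vertices, for the parameters of [9].

| Redundant inequalities allowed | Least $N$ |
|---|---|
| shifted facets, any distances | $\Theta(n^34^n)$ |
| shifted facets and variable bounds, any distances | $\Theta(n4^n)$ |
| copies of the facets | no $N$ suffices |
| touching variable bounds | $n^n2^{n^2/2+O(n)}$ |
| touching, in $r$ consecutive variables ($r\ge2$ fixed) | $n^{(1+o(1))n/r}$ |
| touching, in at most two variables | $O(n4^n)$ |

The upper bounds in the first two rows come from [4] and [9]. Hence the factor $n^2$ gained in [9] is, in order of magnitude, all that variable bounds can gain. The last two rows come with new constructions that improve on [10]. We also locate the threshold distance for shifted facets, and bound the necessary repetitions of variable bounds from both sides for every distance vector.

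Section 2 fixes the notation and states the results as propositions. Section 3 contains their proofs.

## 2 Notations and the Main Results

With $x_0=0$, put $s_k=x_k-\tau x_{k-1}$ and $\bar s_k=1-x_k-\tau x_{k-1}$. The Klee-Minty problem is

$$\min\ x_n\quad\text{subject to}\quad s_k\ge0,\ \ \bar s_k\ge0\qquad(k=1,\dots,n),$$

and $\mathcal C$ is its feasible region. For $S\subseteq\{1,\dots,n\}$, the vertex $v^S$ has $\bar s_k=0$ for $k\in S$ and $s_k=0$ otherwise. Its neighborhood $\mathcal N_\delta(v^S)$ consists of the points of $\mathcal C$ where these $n$ slacks are at most $\delta$. Throughout we assume

$$n\ge2,\qquad 0<\delta\le\tau/5,\qquad \tau+\delta<1/2 .$$

Then $\delta<1/10$ and $s_k+\bar s_k\ge1-2\tau>2\delta$, so the neighborhoods are disjoint. The *standard parameters* are those of [9], namely $\tau=\frac n{2(n+1)}$ and $\delta=\frac1{4(n+1)}$, with $n\ge3$. For them, $\tau^{-n}=\Theta(2^n)$.

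A *description* of $\mathcal C$ consists of the $2n$ facet inequalities and finitely many redundant inequalities $\ell\ge0$, with $\ell$ affine and nonconstant. Its size $N$ counts repetitions. Its central path consists of the maximizers $x(t)$, $t\ge0$, of

$$\sum_\ell\ln\ell(x)-t\,\tau^{1-n}x_n,$$

where the sum runs over all $N$ inequalities. It starts at the analytic center $x(0)$ and converges to the origin. The path *visits* $v^S$ if it meets $\mathcal N_\delta(v^S)$. Define

$$Z_k=\{x\in\mathcal C: s_1,\dots,s_k\le\delta\},\qquad U_k=\{x\in\mathcal C: s_1,\dots,s_{k-1},\bar s_k\le\delta\}.$$

As in [9], but with closed neighborhoods, we say that the path *follows the simplex path* if $x(0)\in U_n$ and all its points satisfy

$$\min(s_k,\bar s_k)\ge\delta\ \Longrightarrow\ x\in U_{k-1}\qquad(k=2,\dots,n).\tag{1}$$

Such a path visits every vertex, by Lemma 3.1.

For $d\ge0$, we call $s_k+d\ge0$ a lower and $\bar s_k+d\ge0$ an upper *shifted facet*. We call $x_k+d\ge0$ a lower and $1-x_k+d\ge0$ an upper *variable bound*. In each case $k$ is the *index* and $d$ the *distance*. An inequality *touches* $\mathcal C$ if it is tight at some point of $\mathcal C$. It has *width* at most $r$ if its variables lie among $r$ consecutive ones.

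Our first lower bounds require only that the path visit the $n$ vertices adjacent to the optimum.

**Proposition 2.1.** *Suppose every redundant inequality is a shifted facet or a variable bound. If the central path visits $v^{\{1\}},\dots,v^{\{n\}}$, then*

$$N\ge\frac1{4\delta}\Big(\frac2\tau\Big)^{n-1}.$$

**Proposition 2.2.** *Suppose every redundant inequality is a shifted facet. If the central path visits $v^{\{1\}},\dots,v^{\{n\}}$, then $N\ge(n-1)^24^n/(2\delta)$.*

For the standard parameters, these bounds are $\Omega(n4^n)$ and $\Omega(n^34^n)$, matching [9] and [4].

We next ask how close shifted facets can be. For $\lambda\in[0,1]^n$, define

$$\rho_1=\lambda_1,\qquad\rho_k=2\lambda_k\rho_{k-1}-1\quad(k=2,\dots,n).$$

By induction $\rho_k\le\lambda_k$. Moreover, $\rho_n>0$ implies that all $\rho_k$ are positive.

**Proposition 2.3.** *Let $d_1,\dots,d_n\ge0$.*

1. *Suppose every redundant inequality is a shifted facet, and the lower ones of index $k$ have distance at most $d_k$. If the central path visits $v^{\{1\}},\dots,v^{\{n\}}$, then $\rho_n>0$ for $\lambda_k=\frac{d_k+\delta}{d_k+1-3\delta}$.*
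2. *If $\rho_n>0$ for $\lambda_k=\frac{d_k}{d_k+1}$, then suitable repetitions of the inequalities $s_k+d_k\ge0$ make the central path follow the simplex path.*

Part 2 is essentially the construction of [3, 4]. Part 1 shows that its condition is nearly necessary, even if many distances are mixed and arbitrary upper shifted facets are added.

**Corollary 2.4.** *For the standard parameters, the infimum of the numbers $D$ such that shifted facets at distances at most $D$ can make the central path visit every vertex is $(3+o(1))2^{n-1}$.*

*Proof.* If all $\lambda_k$ equal $\lambda$, induction gives

$$(2\lambda-1)\rho_n=1-(2\lambda)^{n-1}(1-\lambda)(1+2\lambda).$$

For $1-\lambda=c\,2^{1-n}$ with $c>0$ fixed, the right side tends to $1-3c$. Positivity of $\rho_n$ is preserved when $\lambda$ increases, so the threshold is $1-\lambda=(\frac13+o(1))2^{1-n}$. In both parts of Proposition 2.3, $1-\lambda=(1+o(1))/(D+1)$. □

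At small distances, only a few vertices can be visited.

**Proposition 2.5.** *Suppose every redundant inequality is a shifted facet, and the lower ones of index $k$ have distance at most $d_k$. Then the number of visited vertices is at most*

$$n+1+\sum_{k=1}^n\Big\lfloor\frac{d_k+\delta}{1-2\tau-2\delta}\Big\rfloor .$$

*This remains true if the logarithms are given arbitrary positive weights. In particular, if $2\tau+3\delta<1$, as for the standard parameters, every weighted central path of the original Klee-Minty problem visits at most $n+1$ vertices.*

By contrast, affine-scaling trajectories can pass near all vertices of the cube [8].

Variable bounds can be placed at any distances. Their cost is governed by

$$H_k(\delta)=\frac{1+d_k}{\delta\tau^{k-1}}\prod_{j<k}\frac{1+2d_j}{d_j+\delta\tau^{j-1}}.$$

**Proposition 2.6.** *Let $d_1,\dots,d_n\ge0$, and let the redundant inequalities be $x_k+d_k\ge0$, repeated $h_k$ times.*

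1. *If the central path visits $v^{\{1\}},\dots,v^{\{n\}}$, then $h_k\ge H_k(3\delta)$ for all $k$. This remains true if arbitrary upper variable bounds are added.*
2. *There are integers $h_k\le4H_k(\delta)$ for which the central path follows the simplex path.*

**Corollary 2.7.** *Take the standard parameters. The least size of a description whose redundant inequalities are touching variable bounds, and whose central path visits every vertex, is $n^n2^{n^2/2+O(n)}$. In Proposition 2.6(1), a single $d_j=0$ with $j<n$ already forces $N=\Omega(n^22^j4^n)$.*

*Proof.* For $d=0$ we have $H_k(\delta)=\delta^{-k}\tau^{-k(k-1)/2}$. In general, every factor of the product in $H_n(3\delta)$ is at least 2, and the $j$-th equals $1/(3\delta\tau^{j-1})$ when $d_j=0$. □

Thus the family that touches the cube in [9] is the only one that can do so while $N=O(n4^n)$. We now turn to touching inequalities with arbitrary coefficients.

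**Proposition 2.8.** *Let $2\le r\le n$. Suppose every redundant inequality touches $\mathcal C$ and has width at most $r$. If the central path visits every vertex, then $N\ge(48\,r2^r\delta)^{-\lceil n/r\rceil}$.*

**Proposition 2.9.** *The central path can be made to follow the simplex path in each of the following ways, with all redundant inequalities touching $\mathcal C$.*

1. *By repeating the inequalities $x_n+(2\tau/3)^{n-k}x_k\ge0$, $k=1,\dots,n$, with $N\le200(2/\tau)^n/\delta$. For the standard parameters, this is $O(n4^n)$.*
2. *For the standard parameters and any integers $2\le r\le n$ and $L\ge1$, by inequalities of width at most $r$, with*
$$\ln N\le\Big(1+\frac2L\Big)\frac nr\ln n+O(nL).$$
*The implied constant is absolute.*

Combining Proposition 2.8 with the choices $L=\lceil\sqrt{\ln n}\rceil$ and $L=1$ gives the following.

**Corollary 2.10.** *For the standard parameters, let $N_r$ be the least size of a description satisfying the hypotheses of Proposition 2.8. For fixed $r\ge2$, we have $N_r=n^{(1+o(1))n/r}$. For $2\le r=r(n)\le n$, we have $N_r=2^{O(n)}$ if and only if $r=\Omega(\ln n)$.*

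**Remark 2.11.** Each lower bound concerns the objective $x_n$ and the stated class of inequalities. We claim no lower bound for unrestricted redundant inequalities, and no new iteration bound for general linear programs.

## 3 Proofs of the Propositions

### 3.1 Preliminary Lemmas and the Main Theorem

The first two lemmas restate the mechanism of [3, 4, 9].

**Lemma 3.1.** *A central path that follows the simplex path visits every vertex.*

*Proof.* We show that any arc of the path with one end in $U_k$ and the other in $Z_k$ contains, for every $S$, a point satisfying the first $k$ conditions of $\mathcal N_\delta(v^S)$. This is clear for $k=1$.

For $k\ge2$, walk from the end in $U_k$ to the first point with $\bar s_k=\delta$. There $s_k>\delta$, so the point lies in $U_{k-1}$ by (1). This subarc joins $Z_{k-1}$ to $U_{k-1}$ and has $\bar s_k\le\delta$ throughout. By induction it serves all $S$ containing $k$. Walking from the other end to the first point with $s_k=\delta$ serves the remaining $S$.

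Finally, the path starts in $U_n$ and eventually enters $Z_n$. □

Through Section 3.6, every redundant inequality is a shifted facet or a variable bound. At index 1 the two types coincide, and each inequality is assigned to one of them. Put

$$y_k=\sum\frac{\tau^{k-1}}{s_k+d},\qquad \bar y_k=\sum\frac{\tau^{k-1}}{\bar s_k+d},\qquad f_k=\sum\frac{\tau^{k-1}}{x_k+d}-\sum\frac{\tau^{k-1}}{1-x_k+d}.$$

The sums run over the inequalities of index $k$ of the respective kinds, and the first two include the facets themselves. Thus $y_k$ and $\bar y_k$ are positive and strictly decreasing in $s_k$ and $\bar s_k$, respectively, while $f_k$ is nonincreasing in $x_k$. With

$$g_k=y_k-\bar y_k+f_k,\tag{2}$$

the optimality conditions for $x(t)$ are

$$g_k=y_{k+1}+\bar y_{k+1}\quad(k<n),\qquad g_n=t.\tag{3}$$

In particular, $g_k\ge0$ on the path.

**Lemma 3.2.** *Any numbers satisfying (2) and (3), with $y_i,\bar y_i>0$, satisfy*

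$$\bar y_k\ge f_k-g_k,\qquad y_j\ge f_k-g_k-\sum_{i=j}^{k-1}f_i\quad(j<k).$$

*Proof.* The first inequality follows from (2). For the second, apply $y_i\ge y_{i+1}+\bar y_{i+1}-f_i$ for $i=k-1,\dots,j$. □

The lower bounds use the following monotonicity.

**Lemma 3.3.** *Let $\Delta$ denote the change from one point of the central path to any other. If $\Delta x_k\le0$, then $\Delta s_k\le0\le\Delta\bar s_k$ and*

$$\Delta g_k=|\Delta y_k|+|\Delta\bar y_k|+|\Delta f_k|.$$

*Consequently, $|\Delta g_1|\le\dots\le|\Delta g_n|=|\Delta t|$ for every pair of points.*

*Proof.* The formula for $\Delta g_k$ follows from the signs of the slack changes, which we establish by induction. They are clear for $k=1$.

Let $k\ge2$, and note that $\Delta s_k-\Delta\bar s_k=2\Delta x_k\le0$. If $\Delta s_k>0$, then also $\Delta\bar s_k>0$. Since $s_k+\bar s_k=1-2\tau x_{k-1}$, we get $\Delta x_{k-1}<0$, whereas (3) gives $\Delta g_{k-1}<0$. This contradicts the induction hypothesis. If $\Delta\bar s_k<0$, then $\Delta s_k<0$, and interchanging the two points gives the same contradiction.

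The last assertion follows from $|\Delta g_{k-1}|\le|\Delta y_k|+|\Delta\bar y_k|$. □

On $Z_k$ we have $x_k\le\delta/(1-\tau)\le2\delta$. It follows that

$$\begin{aligned}&x_k\le2\delta,\quad \bar s_k\ge1-3\delta&&\text{on }Z_k,\\&x_k\ge1-2\delta,\quad s_k\ge1-3\delta&&\text{on }U_k,\\&\bar s_k\le1-2\tau(1-2\delta)\le1-3\delta&&\text{on }U_{k-1}.\end{aligned}\tag{4}$$

Suppose now that the path visits $v^{\{1\}},\dots,v^{\{n\}}$, and choose path points $p^k\in\mathcal N_\delta(v^{\{k\}})$. For $k<n$, let $q^k$ be a point among $p^{k+1},\dots,p^n$ with the least value of $g_k$. Then $p^k\in U_k$, $q^k\in Z_k$, and $s_k(p^{k-1})\le\delta$. Define

$$a_k=g_k(p^k),\quad b_k=g_k(q^k),\quad w_k=b_k-a_k,\quad \Gamma_k=y_k(p^{k-1})-y_k(p^k),$$

whenever the points involved are defined. Set also $\Gamma_1=0$ and

$$w_0=\frac1\delta-\frac1{1-\delta}\ge\frac8{9\delta}.$$

By (4), $\Gamma_k\ge0$ and $f_k(q^k)\ge f_k(p^k)$. The main theorem says that the gap $w_k$ at least doubles at each index, and identifies two further contributions to its growth.

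**Theorem 3.4.** *For $2\le k\le n$,*

$$a_k+b_{k-1}\le2y_k(p^k)+f_k(p^k).\tag{5}$$

*For $2\le k<n$,*

$$b_k\ge b_{k-1}-2\bar y_k(p^{k-1})+f_k(q^k).\tag{6}$$

*For $1\le k<n$,*

$$w_k\ge2w_{k-1}+2\Gamma_k+f_k(q^k)-f_k(p^k).\tag{7}$$

*In particular, $b_k\ge w_k\ge2^kw_0$.*

*Proof.* By (2) and (3),

$$g_k+g_{k-1}=2y_k+f_k,\qquad g_k-g_{k-1}=-2\bar y_k+f_k.$$

At both $p^k$ and $q^k$ we have $g_{k-1}\ge b_{k-1}$, by the choice of $q^{k-1}$. The first identity at $p^k$ gives (5). The second at $q^k$ gives (6), because $\bar y_k(q^k)\le\bar y_k(p^{k-1})$ by (4).

For $k\ge2$, subtract (5) from (6) and use $a_{k-1}=y_k(p^{k-1})+\bar y_k(p^{k-1})$ to obtain (7). For $k=1$, each of $y_1(q^1)-y_1(p^1)$ and $\bar y_1(p^1)-\bar y_1(q^1)$ is a sum of nonnegative terms. In each, the term of the facet itself is at least $w_0$. This gives (7) for $k=1$. □

### 3.2 Proof of Proposition 2.1

Theorem 3.4 and (4) give

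$$2^{n-1}w_0\le b_{n-1}\le2y_n(p^n)+f_n(p^n)\le\frac{2\tau^{n-1}N}{1-3\delta}.$$

The result follows from $(1-3\delta)w_0/2\ge1/(4\delta)$. □

### 3.3 Proof of Proposition 2.2

Here all $f_k$ vanish. Let $u_k=y_k(p^k)$, and let $N_k$ be the number of terms in $y_k$. For $k\ge2$ we have $u_{k-1}\ge a_{k-1}\ge u_k+\Gamma_k$. Hence every $u_k$ is at least $u_n>0$.

Since $s_k(p^k)-s_k(p^{k-1})\ge1-4\delta\ge3/5$, the Cauchy-Schwarz inequality gives

$$\Gamma_k\ge\frac35\sum\frac{\tau^{k-1}}{(s_k(p^k)+d)^2}\ge\frac{3u_k^2}{5\tau^{k-1}N_k}\ge\frac{3\cdot2^{k-1}u_n^2}{5N_k}\qquad(k\ge2).$$

By (5), $2u_n\ge b_{n-1}=w_{n-1}+a_{n-1}\ge w_{n-1}+u_n+\Gamma_n$. Expanding $w_{n-1}$ by (7), and using $\sum_{k=2}^n1/N_k\ge(n-1)^2/N$, we obtain

$$u_n\ge2^{n-1}w_0+\sum_{k=2}^n2^{n-k}\Gamma_k\ge2^{n-1}\Big(w_0+\frac{3(n-1)^2u_n^2}{5N}\Big)\ge2^n(n-1)u_n\sqrt{\frac{3w_0}{5N}}.$$

Therefore $N\ge\frac35w_0(n-1)^24^n\ge(n-1)^24^n/(2\delta)$. □

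### 3.4 Proof of Proposition 2.3

Again all $f_k$ vanish.

*Part 1.* We prove that $\rho_k>0$ for all $k$, and that $a_k\le\rho_kb_k$ for $k<n$. Termwise comparison gives $y_1(p^1)\le\lambda_1y_1(q^1)$. Also $\bar y_1(p^1)\ge\bar y_1(q^1)\ge\lambda_1\bar y_1(q^1)$. Thus $a_1\le\lambda_1b_1$.

For $k\ge2$, put $v=\bar y_k(p^{k-1})>0$. By (4),

$$y_k(p^k)\le\lambda_ky_k(p^{k-1})=\lambda_k(a_{k-1}-v).$$

Now (5) and the induction hypothesis give $0\le a_k\le\rho_kb_{k-1}-2\lambda_kv$. Hence $\rho_k>0$. If $k<n$, then $\rho_k\le\lambda_k$ and (6) yield $a_k\le\rho_k(b_{k-1}-2v)\le\rho_kb_k$.

*Part 2.* Positivity of the $\rho_k$ forces $\lambda_k>1/2$, that is, $d_k>1$, for all $k$. Choose $\epsilon>0$ so small that all the numbers

$$z_1=1,\qquad z_2=\lambda_1-\epsilon,\qquad z_{k+1}=2\lambda_kz_k-1-\epsilon\quad(2\le k\le n)$$

are positive. This is possible because $z_{k+1}\to\rho_k$ as $\epsilon\to0$. By induction, $z_k\le1$ and $z_{k+1}\le\lambda_kz_k-\epsilon$.

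Put $K=3/(\epsilon\delta)$ and repeat $s_k+d_k\ge0$ exactly $h_k=\lceil Kz_kd_k\tau^{1-k}\rceil$ times. Then $\bar y_k=\tau^{k-1}/\bar s_k$ and

$$K\lambda_kz_k\le y_k-\tau^{k-1}/s_k\le Kz_k+1.$$

Suppose either that $k<n$ and $\min(s_{k+1},\bar s_{k+1})\ge\delta$, or that $k=n$ and $t=0$. Then $g_k\le Kz_{k+1}+1+1/\delta$, so

$$\bar y_k=y_k-g_k\ge K\epsilon-1-1/\delta\ge1/\delta.$$

By (2) and (3), $g_1\ge\dots\ge g_n$. Hence, for $j<k$,

$$y_j\ge g_j\ge g_{k-1}=2y_k-g_k\ge K(1+\epsilon)-1-1/\delta.$$

This gives $\tau^{j-1}/s_j\ge K\epsilon-2-1/\delta\ge1/\delta$. Thus $x\in U_k$, as required. □

This argument also recovers the count of [4]. We have $1-z_{k+1}\le2(1-z_k)+2(1-\lambda_k)+\epsilon$, so $d_k=4n2^{n-k}$ and $\epsilon=2^{-n-1}$ make all $z_k$ positive. For the standard parameters, this choice gives $\sum h_k=O(n^34^n)$.

### 3.5 Proof of Proposition 2.5

Since all $f_k$ vanish, $g_k\ge g_n=t$. By Lemma 3.3, $g_k$ is a 1-Lipschitz function of $t$.

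Choose one path point in each visited neighborhood, and order these points by $t$. Fix $k$. Call a chosen point *high* if $\bar s_k\le\delta$ and *low* if $s_k\le\delta$. Let $m_k$ count the consecutive pairs of opposite types. Consecutive points differ in type for at least one $k$, so there are at most $1+\sum m_k$ points.

Suppose $m_k\ge1$. Let $P$ be a high point with the greatest value $\alpha$ of $g_k$, and $Q$ a low point with the least value $\beta$. Then $s_k(P)\ge1-2\tau-\delta>\delta\ge s_k(Q)$. Lemma 3.3 implies $x_k(Q)<x_k(P)$, and therefore

$$\beta-\alpha\ge y_k(Q)-y_k(P)\ge y_k(Q)\Big(1-\frac{d_k+\delta}{d_k+1-2\tau-\delta}\Big)>0.$$

Since $y_k(Q)\ge\beta$, it follows that

$$\frac\beta{\beta-\alpha}\le1+\frac{d_k+\delta}{1-2\tau-2\delta}.$$

Between consecutive points of opposite types there is an interval of values of $t$ with $g_k=\alpha$ at one end and $g_k=\beta$ at the other. Its length is at least $\beta-\alpha$, and it lies in $[0,\beta]$ because $t\le g_k$. These intervals have disjoint interiors, so $m_k\le\beta/(\beta-\alpha)$. Summing over $k$ proves the bound. Positive weights on the terms affect neither this argument nor Lemma 3.3. □

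### 3.6 Proof of Proposition 2.6

Here $y_k=\tau^{k-1}/s_k$ and $\bar y_k=\tau^{k-1}/\bar s_k$.

*Part 1.* We first show that the path comes much closer to the vertices than $\delta$. For $j\ge2$,

$$b_{j-1}=w_{j-1}+a_{j-1}\ge w_{j-1}+y_j(p^{j-1})\ge w_{j-1}+\tau^{j-1}/\delta.\tag{8}$$

At the point $p^i$, write $\sigma_j=s_j$ for $j<i$ and $\sigma_i=\bar s_i$. For $2\le j\le i$, we have $y_j+\bar y_j=g_{j-1}\ge b_{j-1}$ at this point, and the slack of index $j$ other than $\sigma_j$ exceeds $\delta$. So (8) gives

$$\tau^{j-1}/\sigma_j\ge w_{j-1}\ge2^{j-1}w_0.$$

As $\sigma_1\le\delta$, we obtain, for $k\le i$,

$$\sum_{j\le k}\tau^{k-j}\sigma_j\le\tau^{k-1}(\delta+1/w_0)\le\epsilon_k:=3\delta\tau^{k-1}.$$

The left side equals $x_k$ if $k<i$, and $1-x_k$ if $k=i$. Hence $x_k(q^k)\le\epsilon_k$ and $x_k(p^k)\ge1-\epsilon_k$.

Put $\kappa=(d_k+1-\epsilon_k)/(d_k+\epsilon_k)\ge1$. From $p^k$ to $q^k$, the first sum in $f_k$ grows by a factor of at least $\kappa$, and the subtracted sum does not grow. Thus $f_k(q^k)\ge\kappa f_k(p^k)$.

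Next, $f_k(p^k)\ge w_{k-1}$ for all $k$. For $k\ge2$ this follows from (5), (8) and $2y_k(p^k)\le2\tau^{k-1}/(1-3\delta)\le\tau^{k-1}/\delta$. For $k=1$ it follows from $f_1\ge\bar y_1-y_1$. Therefore (7) gives

$$w_k\ge(1+\kappa)w_{k-1}=\frac{1+2d_k}{d_k+\epsilon_k}\,w_{k-1}\qquad(k<n).$$

Finally,

$$h_k\ge\tau^{1-k}\big(x_k(p^k)+d_k\big)f_k(p^k)\ge\tfrac45(1+d_k)\tau^{1-k}w_{k-1}\ge H_k(3\delta).$$

*Part 2.* We modify system (2) of [9]. Put

$$z_k=\frac{\tau^{k-1}h_k}{1+d_k},\qquad\kappa_k=\frac{1+d_k}{d_k+\delta\tau^{k-1}}.$$

Successively choose the least integers $h_k$ with $z_k\ge2/\delta+\sum_{i<k}\kappa_iz_i$. Rounding adds at most 1 to $z_k$, so $z_k\le\frac3\delta\prod_{i<k}(1+\kappa_i)$. Also,

$$1+\kappa_i\le(1+\delta\tau^{i-1})\frac{1+2d_i}{d_i+\delta\tau^{i-1}}.$$

Hence $h_k\le3e^{2\delta}H_k(\delta)\le4H_k(\delta)$.

By (3), it suffices to show that $g_k\le1/\delta$ implies $x\in U_k$. Since $f_k\ge z_k$, Lemma 3.2 gives $\bar y_k\ge1/\delta$, so $\bar s_k\le\delta$. Suppose $s_j>\delta$ for some $j<k$. Then $x_i\ge\delta\tau^{i-1}$, and hence $f_i\le\kappa_iz_i$, for all $i\ge j$. Lemma 3.2 now gives $y_j\ge1/\delta$, a contradiction. □

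### 3.7 Proof of Proposition 2.8

The facet inequalities also touch $\mathcal C$ and have width at most $r$. Let $m_i$ count the inequalities whose variable of least index is $x_i$. Put $W_k=\sum_{i\le k}m_i$, with $W_k=0$ for $k\le0$.

We apply the classical identity for analytic centers (see [11]) to the first $k$ coordinates. Let $x$ be a path point in $\mathcal N_\delta(v^S)$, where $k\in S$. Then $x_k\ge1-\tau-\delta>1/2$, so

$$z=(\tfrac12,\dots,\tfrac12,x_{k+1},\dots,x_n)\in\mathcal C.$$

Sum over the $W_k$ inequalities that involve one of $x_1,\dots,x_k$:

$$\sum\frac{\ell(z)}{\ell(x)}=W_k+\sum_{j\le k}(z_j-x_j)\frac{\partial}{\partial x_j}\sum\ln\ell(x)\le W_k.\tag{9}$$

Indeed, the derivatives vanish for $j<n$, and the derivative for $j=n$ is nonnegative. Every term on the left is nonnegative. For $k=1$, the term of $\bar s_1$ gives $W_1\ge1/(2\delta)$.

Now let $k=i+r\le n$, and let $\ell$ be counted by $m_i$. Write $\|\ell\|$ for the sum of the absolute values of its variable coefficients. Since $[\frac13,\frac23]^n\subset\mathcal C$ and $\ell$ involves only $x_i,\dots,x_{k-1}$, we have $\ell(z)\ge\|\ell\|/6$.

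The projection of $\mathcal C$ on these $r$ coordinates is the Klee-Minty $r$-cube, and $\ell$ vanishes at one of its vertices. Hence $\ell(v^{T\cup\{k\}})=0$ for some $T\subseteq\{i,\dots,k-1\}$. A point $x$ of the neighborhood of $v^{T\cup\{k\}}$ differs from that vertex by at most $2\delta$ in each coordinate. So $\ell(x)\le2\delta\|\ell\|$, and $\ell$ contributes at least $1/(12\delta)$ to (9). Applying (9) once for each $T$ yields

$$m_i\le12\cdot2^r\delta\,W_{i+r}.$$

Put $\xi=24r2^r\delta$. The proposition is trivial if $\xi>1/2$, so assume $\xi\le1/2$. For $1\le j\le n-r$ we have $W_j-W_{j-r}\le\frac\xi2W_{j+r}$. By induction $W_{j-r}\le\xi W_j\le W_j/2$, and so $W_j\le\xi W_{j+r}$. Since $W_1\ge1/\xi$, we conclude that

$$N\ge\xi^{-1-\lfloor(n-1)/r\rfloor}=\xi^{-\lceil n/r\rceil}.\qquad\square$$

### 3.8 Proof of Proposition 2.9

We build the description a few coordinates at a time. Consider a description of the $m$-cube of size $W$. For $G\in\mathbb R$, let $X(G)$ maximize $\sum\ln\ell(x)-Gx_m$. At $x=X(G)$, every feasible $z$ satisfies $0\le\sum\ell(z)/\ell(x)=W+G(z_m-x_m)$. Taking $z=0$ and $z=v^{\{m\}}$ gives

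$$-\frac W{1-x_m}\le G\le\frac W{x_m}.\tag{10}$$

For $0<\nu\le\delta$, call the description *good with margin $\nu$* if, for every $G$, the point $x=X(G)$ has these properties:

- (a) it satisfies (1) for $k=2,\dots,m$;
- (b) if $G\le1/\delta$, then $x\in U_m$;
- (c) if $x_m\le\nu$, then $x\in Z_m$.

By (10) and (c), $G\ge W/\nu$ implies $x\in Z_m$. The central path of a good description of the $n$-cube follows the simplex path.

Our extensions add only inequalities that do not involve $x_1,\dots,x_{m-1}$. The first $m$ coordinates of a maximizer for the extension are therefore $X(G)$, where $-G$ is the $x_m$-derivative of the new logarithmic terms. Thus (1) is inherited for $k\le m$. We write $G'$ for the parameter of the extension.

The first extension replaces the constant distances of [9] by multiples of a later variable, so that the hyperplanes pass through the origin. Their effect resembles that of a second linear objective, as in the large shadow of the Klee-Minty cube found in [5].

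**Lemma 3.5.** *A good description of the $m$-cube, of size $W$ and margin $\nu$, extends to a good description of the cube of dimension $M=m+r$, of size at most $200(2/\tau)^rW/\nu$ and margin $\tau^r\nu$. The new redundant inequalities are copies of*

$$\ell_k=x_M+(2\tau/3)^{M-k}x_k\ge0\qquad(m<k\le M).$$

*The conclusion also holds for $m=0$, with the convention $W=1$, $\nu=\delta$.*

*Proof.* Put $R=W/\nu\ge1/\delta$ and $\theta_k=(2/3)^{M-k}$. Repeat $\ell_k\ge0$ exactly $h_k$ times, and write $z_k=\tau^r\theta_kh_k$ and $T_k=2R+\sum_{m<i\le k}z_i$. Successively choose the least integers $h_k$ with

$$z_k\ge(1+\theta_k)T_{k-1}.$$

Then $z_k\le(1+2\theta_k)T_{k-1}$, so $T_k\le2(1+\theta_k)T_{k-1}$. Since $\sum\theta_k\le3$, we get $z_k\le T_k\le2e^3R\,2^{k-m}$, and hence

$$h_k\le2e^3R(2/\tau)^r(3/4)^{M-k}.$$

The total size is at most $W+2r+8e^3R(2/\tau)^r\le200R(2/\tau)^r$.

For $m<k\le M$, put $y_k=\tau^{k-m}/s_k$ and $\bar y_k=\tau^{k-m}/\bar s_k$. Let $f_k$ be $\tau^{k-m}$ times the $x_k$-derivative of $\sum h_i\ln\ell_i$. Equations (2) and (3) hold for these indices, with $g_M=\tau^rG'$. If $m\ge1$, then also $G=y_{m+1}+\bar y_{m+1}$.

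We have $f_k=z_k/\ell_k$ for $k<M$, and $f_M\ge z_M/\ell_M$. Feasibility gives $\tau^{M-k}x_k\le x_M$, so $x_M\le\ell_k\le(1+\theta_k)x_M$. Consequently,

$$f_k-\sum_{m<i<k}f_i\ge\frac1{x_M}\Big(\frac{z_k}{1+\theta_k}-\sum_{m<i<k}z_i\Big)\ge2R.$$

If $g_k\le1/\delta$, Lemma 3.2 gives $\bar y_k\ge R$ and $y_j\ge R$ for $m<j<k$. The corresponding slacks are therefore at most $\delta$. If $m\ge1$, we also get $G\ge R$, so $x\in Z_m$. In either case $x\in U_k$. This proves (b), and it proves (1) for the indices $m+2,\dots,M$.

If $m\ge1$ and $\min(s_{m+1},\bar s_{m+1})\ge\delta$, then $G\le1/\delta$, so $x\in U_m$. This completes (a). Finally, $x_M\le\tau^r\nu$ implies $x_k\le\nu$ for $m\le k\le M$, which gives (c). □

Repeated use of Lemma 3.5 would make the margin exponentially small. The next lemma restores it.

**Lemma 3.6.** *For $m\ge1$, a good description of the $m$-cube, of size $W$ and margin $\nu$, extends to a good description of the $(m+1)$-cube, of size at most $28W/(\tau\nu^2)$ and margin $\tau\delta/7$. The new inequalities touch the cube and have width at most 2.*

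*Proof.* Let $k=m+1$ and $u=1-x_k+x_m$. The function $u$ is nonnegative on the cube and vanishes at $v^{\{k\}}$. Put

$$A=\Big\lceil\frac{\delta W}\nu\Big\rceil,\quad B=\Big\lceil\frac{2A}\delta\Big\rceil,\quad W'=W+A+B+1,\quad h=\Big\lceil\frac{2W'}{\tau\nu}\Big\rceil.$$

Add $\bar s_k\ge0$ once. Add $A$ copies of $s_k\ge0$, $B$ copies of $u\ge0$, and $h$ copies of $x_k\ge0$. We have $A\le2\delta W/\nu$ and $B\le3A/\delta$, so $W'\le7W/\nu$. The total size is $W'+h\le4W'/(\tau\nu)\le28W/(\tau\nu^2)$. Here

$$G=\frac{\tau A}{s_k}+\frac\tau{\bar s_k}-\frac Bu.$$

For (a), suppose $\min(s_k,\bar s_k)\ge\delta$. Since $u\le2$, we have $G\le\tau(A+1)/\delta-B/2\le0$. Hence $x\in U_m$.

For (b), suppose $G'\le1/\delta$. Apply (10) to the $W'$ inequalities other than the $h$ new bounds, for which the parameter is $G'-h/x_k$. This gives

$$\frac{W'}{1-x_k}\ge h-\frac1\delta\ge\frac{W'}{\tau\nu}.$$

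Thus $\bar s_k+\tau x_m=1-x_k\le\tau\nu$. It follows that $\bar s_k\le\delta$ and $x_m\le\nu$, so $x\in U_k$.

For (c), suppose $x_k\le\tau\delta/7$. Then $s_k\le\tau\delta/7$ and $u\ge1/2$, so $G\ge7A/\delta-2B\ge A/\delta\ge W/\nu$. Hence $x\in Z_m$, and therefore $x\in Z_k$. □

Part 1 of the proposition is Lemma 3.5 with $m=0$ and $r=n$.

For Part 2, start from $m=0$. Apply Lemma 3.5 $L$ times with length $r$, then Lemma 3.6 once, and repeat. Stop at dimension $n$, shortening the last application of Lemma 3.5 if necessary. Every point of a lower-dimensional cube extends to a point of $\mathcal C$, so all the inequalities touch $\mathcal C$. They all have width at most $r$.

The margin never falls below $\tau^{rL+1}\delta/7$. For the standard parameters, this means $\ln(1/\nu)\le\ln n+O(rL)$. Lemma 3.5 is used at most $n/r+1$ times, and Lemma 3.6 at most $n/(rL)$ times. Therefore

$$\ln N\le\Big(\frac nr+1\Big)\big(\ln n+O(rL)\big)+\frac n{rL}\big(2\ln n+O(rL)\big)=\Big(1+\frac2L\Big)\frac nr\ln n+O(nL).\qquad\square$$
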